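\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\me}{\mu^{\mathrm e}}
\newcommand{\mv}{\mu^{\mathrm v}}

\begin{document}

\title[A non--semicircular fixed point]{A Non--Semicircular Fixed Point of the Large--$N$ Hierarchical Renormalization Map for $2<d<4$}
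\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semicircle law is a fixed point of the renormalization map behind the free central limit theorem. We add Dyson's hierarchical interaction to this map, using $N\times N$ Hermitian spins, and study the fixed--point equation at $N=\infty$, in the form of an equality between the limiting spectral laws of a one--matrix model and a two--matrix model. For every block size $b\geq2$ and every effective dimension $2<d<4$, we prove that there is a solution whose law is not semicircular. This is a free counterpart of the Wilson--Fisher fixed point, and a non--semicircular saddle point of the Gaussian Kazakov--Migdal action. The proof needs no small parameter. It combines a mountain pass argument with a correlation inequality for matrix integrals. We make no claim about uniqueness, stability, or exact fixed points at finite $N$.
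\end{abstract}

\maketitle

\section{Introduction}

A central limit theorem can be read as a statement about a dynamical system. One adds two copies of a random variable, rescales, and repeats, and the limit law is a fixed point of this operation. For free independence the operation is $T^{\boxplus}:\mu\mapsto(\mu\boxplus\mu)/\sqrt2$, and the fixed point is the semicircle law. Anshelevich \cite{Ansh} diagonalized the linearization of $T^\boxplus$ by Chebyshev polynomials, Hamdan \cite{Hamdan} showed that $T^\boxplus$ contracts a metric built from the $R$--transform, and the Berry--Esseen bound for free summands is now known to match the classical one \cite{MS}. The renormalization group, however, was designed for variables that \emph{interact}. Its best known prediction is that a non--Gaussian fixed point, named after Wilson and Fisher, appears below four dimensions. We ask whether free probability has such a fixed point.

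The standard way to put an interaction into the central limit map is Dyson's hierarchical model \cite{Dyson}. Fix an integer $b\geq 2$ (the block size) and a real number $d>2$ (the effective dimension), and set
\begin{equation}\label{param}
 \lambda_\pm=b^{-1/2\pm1/d},\qquad a=\lambda_+^{-1}+\lambda_-^{-1}.
\end{equation}
Then $\lambda_\pm$ are the roots of $b\lambda^2-a\lambda+1$, and $2\sqrt b<a<b+1$. Let the spin $\Phi$ be a random element of the space $\HH_N$ of $N\times N$ Hermitian matrices. Dyson's map takes the sum $S$ of $b$ independent copies of $\Phi$, reweights its law by $\exp(\frac12N\lambda_-\Tr S^2)$, and returns $\lambda_-S$. If the weight is dropped, $b=2$, $d=\infty$ and $\Phi$ is unitarily invariant, then this map acts on spectral laws as $T^\boxplus$ when $N\to\infty$ \cite{Voic}. In terms of $\Psi(X)=\frac12\lambda_-\Tr X^2+N^{-1}\log\E e^{N\Tr X\Phi}$, and up to an additive constant, Dyson's map is
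\begin{equation}\label{RG}
 (\cT_N\Psi)(X)=\frac1N\log\int_{\HH_N}\exp N\Big(\Tr\big(XY-\tfrac a2Y^2\big)+b\Psi(Y)\Big)\,dY .
\end{equation}
We take \eqref{RG} as the definition, for general $\Psi$. Writing $\Psi=\frac12\lambda_+\Tr X^2-W$ turns it into Wilson's form of the recursion, $e^{-NW(X)}\mapsto\E\, e^{-NbW(\lambda_+X+\sqrt{\lambda_+}G)}$, where $G$ is a standard GUE matrix, $X$ is the field and $W$ is its interaction.

For $N=1$, a non--Gaussian fixed point was constructed for $d$ slightly below $4$ by Bleher and Sinai \cite{BS} (see also \cite{CE}), and for $d=3$ by Koch and Wittwer \cite{KW} with computer assistance. Felder \cite{FelderLPA} treated the limit $b\downarrow1$, and Gaw\c{e}dzki and Kupiainen \cite{GK} treated vector spins with many components.

This paper treats matrix spins at $N=\infty$. A function $\Psi$ is fixed by $\cT_N$, up to a constant, exactly when a certain two--matrix ensemble has a certain one--matrix ensemble as its marginal. We call $\Psi=\Tr\psi$ a \emph{free fixed point} when the two ensembles have the same limiting spectral law $\mu$ (Definition \ref{def}). There are two quadratic solutions, and both have semicircular laws. We prove that \emph{for every $b\geq2$ and every $2<d<4$ there is a free fixed point whose law has a strictly negative fourth free cumulant} (Theorem \ref{main}). Its interaction is convex in $x^2$, as a $\phi^4$ interaction is. On matrices with spectral law close to $\mu$, the exact map \eqref{RG} asymptotically reproduces the gradient of $\Tr\psi$, and this yields a solution of the large--$N$ Schwinger--Dyson equations on all scales at once (Corollary \ref{tree}).

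\bigskip

The fixed point is a saddle, so we find it variationally and not by contraction. Free fixed points are the critical points of a combination $\cF$ of one-- and two--matrix free energies. One quadratic solution lies behind a barrier for $\cF$. When $d<4$, the other is not the best way across this barrier, and so the best crossing must be a third solution. To make this work we need a compact set of potentials whose boundary creates no spurious critical points. Such a set is provided by a correlation inequality (Theorem \ref{corr}), which shows that the matrix Laplace transform respects convexity in $x^2$.

To our knowledge, earlier rigorous non--Gaussian fixed points in planar theories are perturbative. The closest is that of Felder \cite{FelderPlanar}, who works in a harder, non--hierarchical setting near the marginal case. Ferretti \cite{Ferretti} and Nishigaki \cite{Nishigaki} studied matrix fields below four dimensions through approximate recursions. Our equation is also the saddle point equation of the Gaussian Kazakov--Migdal model \cite{KM}, or of the matrix model on a tree \cite{Boulatov}, whose semicircular solutions were found by Gross \cite{Gross}. Several of our tools are borrowed. The functional $\cF$ is a Bethe free energy in the dual form of Toland \cite{Toland}, and the mountain pass principle is due to Ambrosetti and Rabinowitz \cite{AR}. Convexity in $x^2$ is a classical hypothesis for scalar correlation inequalities \cite{BFS}. A discrete relative of the monotonicity in Section \ref{sec:corr} was proved by O'Donnell and Wright \cite{OW}.

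Section 2 collects what we need about matrix integrals. Section 3 states the two theorems and constructs the fixed point. Section 4 proves the correlation inequality, and Section 5 passes from one scale to all of them.

\section{Preliminary results and notation}

For $X\in\HH_N$ we write $\mu_X$ for the empirical spectral law, $\|X\|$ for the operator norm, $\tr=\Tr/N$ and $\|X\|_2^2=\tr X^2$. Gradients refer to the inner product $\Tr XY$. The centered semicircle law of variance $s$ is $\sigma_s$, and $\sigma=\sigma_1$. We write $m_k(\mu)$ for moments and $\mu(f)=\int f\,d\mu$. Let $\cP_R$ be the compact set of probability measures on $[-R,R]$, with the Wasserstein metric $W_2$. The free entropy
\[
 \Sigma(\mu)=\iint\log|x-y|\,d\mu(x)d\mu(y)
\]
is upper semicontinuous on $\cP_R$, and strictly concave where it is finite. Measures of finite entropy have no atoms. For smooth $f$, let $\mu^{\eps f}$ be the image of $\mu$ under $x\mapsto x+\eps f(x)$. If $\Sigma(\mu)$ is finite, then
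\begin{equation}\label{dSigma}
 \frac{d}{d\eps}\Big|_{\eps=0}\Sigma(\mu^{\eps f})=\iint\partial f\,d\mu\,d\mu,\qquad \partial f(x,y):=\frac{f(x)-f(y)}{x-y}.
\end{equation}

\subsection{Spherical integrals and free energies}\label{sec:free}
With $du$ the Haar measure on the unitary group, let $I_N(A,B)=N^{-2}\log\int e^{N\Tr(AuBu^*)}du$. The formula below was derived by Matytsin \cite{Mat}; the theorem is proved in \cite{GZ,Gui}.

\begin{theorem}[Guionnet--Zeitouni, Guionnet]\label{GZ}
If $A_N,B_N$ have bounded norms and spectral laws tending to $\mu,\nu$, then $I_N(A_N,B_N)$ tends to a limit $I(\mu,\nu)$. If $\mu$ and $\nu$ have finite entropy, then
\[
 2I(\mu,\nu)=m_2(\mu)+m_2(\nu)-\Sigma(\mu)-\Sigma(\nu)-\inf\int_0^1\!\!\int_\R\Big(\frac{j^2}{\rho}+\frac{\pi^2}3\rho^3\Big)dx\,d\tau+\mathrm{const},
\]
where the infimum is over solutions of $\partial_\tau\rho+\partial_xj=0$ joining $\mu$ to $\nu$.
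\end{theorem}

Since $|I_N(A,B)-I_N(A',B)|\le\|A-A'\|_2\|B\|_2$, the limit $I$ is continuous on $\cP_R^2$ and the convergence is uniform. Since the integrand above is convex in $(\rho,j)$, the function $I(\mu,\nu)+\frac12\Sigma(\mu)+\frac12\Sigma(\nu)$ is jointly concave. We will also use the bound
\begin{equation}\label{Ilower}
 I(\mu,\mu)\geq(1-2\eta^2)\,m_2(\mu)+2\log(\eta/3)\qquad(0<\eta\le1).
\end{equation}
Indeed, the set $\{\|u-1\|\le\eta\}$ has Haar measure at least $(\eta/3)^{2N^2}$ by the volumetric covering bound, and on it $\tr(AuAu^*)=\|A\|_2^2-\frac12\|A-uAu^*\|_2^2\geq(1-2\eta^2)\|A\|_2^2$.

For even continuous functions $U,V$ on $[-R,R]$, define
\begin{gather*}
 P_1(V)=\max_{\mu\in\cP_R}\big[\Sigma(\mu)-\mu(V)\big],\qquad
 \Lambda_U(\mu)=\max_{\nu\in\cP_R}\big[\Sigma(\nu)-\nu(U)+I(\mu,\nu)\big],\\
 P_2(U)=\max_{\mu\in\cP_R}\big[\Sigma(\mu)-\mu(U)+\Lambda_U(\mu)\big].
\end{gather*}
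Up to normalizations depending only on $N$, these are the limits of $N^{-2}\log$ of
\[
 \int e^{-N\Tr V(X)}dX,\qquad\int e^{N\Tr(XY-U(Y))}dY\quad(\mu_X\to\mu),\qquad\iint e^{N\Tr(XY-U(X)-U(Y))}dXdY,
\]
where all matrices have norm at most $R$. Moreover, the spectral laws of the integration variables converge in probability to the maximizers. This follows from the large deviation principle of Ben Arous and Guionnet \cite{BG}, Theorem \ref{GZ} and Varadhan's lemma.

By strict concavity the maximizer in $P_1(V)$ is unique, hence even; we call it the \emph{equilibrium measure} of $V$. For the same reason, as observed in \cite{Gui}, the maximizing pair $(\mu,\nu)$ in $P_2(U)$ is unique. By symmetry $\nu=\mu$, and $\mu$ is even. Uniqueness and compactness imply that the maximizers depend continuously on the potentials in the uniform norm, and that the derivatives of $P_1$ and $P_2$ in a direction $f$ are $-\mu(f)$ and $-2\mu(f)$, with $\mu$ the respective maximizer.

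\subsection{Gaussian ensembles}
For $s>0$, let $\ell=\ell(s)\in(0,1)$ solve $s=\ell/(1-\ell^2)$. The two--matrix model with $U=x^2/(2\ell)$ and no cutoff is a pair of GUE matrices of variance $s$ and correlation $\ell$. A cutoff $R>2\sqrt s$ does not affect its limit. Computing $P_2(U)$ by Gaussian integration gives
\begin{equation}\label{J}
 I(\sigma_s,\sigma_s)=J(s):=s\ell+\tfrac12\log(1-\ell^2),\qquad J'(s)=\ell(s).
\end{equation}
Let $e_0,e_1,\dots$ be the orthonormal polynomials of $\sigma$, and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\sigma)$. Fix diagonal matrices $S=S_N$ with increasing entries in $[-2,2]$ and $\mu_S\to\sigma$. A prime on a matrix denotes conjugation by $u$.

\begin{lemma}\label{gauss}
Let $s>0$ and $\ell=\ell(s)$.
\begin{enumerate}
\item For every compactly supported $\nu\neq\delta_0$, we have $I(\nu,\sigma_s)\le J\big(\sqrt{s\,m_2(\nu)}\big)$.
\item Let $p$ be bounded and Lipschitz, let $\eps>0$, and let $E_N$ be the set of unitaries $u$ such that $\tr p(S)p(S')>\sum_k\ell^k\langle p,e_k\rangle^2+\eps$. Then $\limsup_N N^{-2}\log\int_{E_N}e^{N^2s\tr SS'}du<J(s)$.
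\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $s'=m_2(\nu)$, choose $\kappa>0$ with $s=\kappa^{-1}+s'\kappa^{-2}$, and take $U=\kappa x^2/2$ with a large cutoff. Given $X$, the matrix $Y$ is $X/\kappa$ plus a GUE matrix of variance $1/\kappa$. Hence $\Lambda_U(\nu)$ depends only on $m_2(\nu)$, and the maximum defining $\Lambda_U(\sigma_{s'})$ is attained at $\sigma_s$. Testing $\Lambda_U(\nu)$ with $\sigma_s$ gives $I(\nu,\sigma_s)\le I(\sigma_{s'},\sigma_s)=J(\sqrt{ss'})$.

(2) For the GUE pair above, the mean of $\tr p(X/\sqrt s)p(Y/\sqrt s)$ tends to $\sum_k\ell^k\langle p,e_k\rangle^2$ by the free Mehler formula. By Gaussian concentration, this limit is exceeded by $\eps/2$ with probability at most $e^{-cN^2}$. Given the eigenvalue matrices $A,B$, the pair is conjugate to $(A,B')$, where $u$ has density $\exp N^2(\tr AB'-I_N(A,B))$. With probability tending to one, $A$ and $B$ are within $o(1)$ of $\sqrt sS$ in $\|\cdot\|_2$. The density is then $\exp N^2(s\tr SS'-J(s)+o(1))$ uniformly in $u$, and $u\in E_N$ forces the unlikely deviation. This proves the claim.
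\end{proof}

\begin{theorem}[Guionnet--Maurel-Segala \cite{GMS}]\label{planar}
Let $G$ be a tuple of independent standard GUE matrices, $q_1,\dots,q_m$ self--adjoint polynomials, and $L$ a large enough constant. For small $\alpha\in\R^m$,
\[
 N^{-2}\log\E\Big[e^{N\sum_j\alpha_j\Tr q_j(G)}\,\mathbf 1_{\max_i\|G_i\|\le L}\Big]
\]
converges to the planar generating series, which is analytic near $0$ and independent of $L$.
\end{theorem}

The quadratic term of this series is half the limiting variance of $\sum_j\alpha_j\Tr q_j(G)$. For the GUE pair above it is diagonal in the Chebyshev polynomials $T_k(2\sqrt s\cos\theta)=\cos k\theta$ \cite{Cab}:
\begin{equation}\label{cov}
 \operatorname{Cov}(\Tr T_j(X),\Tr T_k(X))\to\tfrac k4\delta_{jk},\qquad
 \operatorname{Cov}(\Tr T_j(X),\Tr T_k(Y))\to\tfrac k4\ell^k\delta_{jk}.
\end{equation}
The last lemma of this section will let us remove cutoffs.

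\begin{lemma}\label{norm}
Let $M$ be $(a)$ or $\left(\begin{smallmatrix}a&-1\\-1&a\end{smallmatrix}\right)$, let $A\in\HH_N$, and let $\theta:\R\to\R$ be $L$--Lipschitz. Let the matrix, or pair of matrices, $Z$ have density proportional to
\[
 \exp N\Tr\Big(-\tfrac12\sum_{i,j}M_{ij}Z_iZ_j+\sum_i\big(AZ_i+\theta(Z_i)\big)\Big).
\]
Then $Z$ can be coupled to the centered Gaussian ensemble $G$ with $A=0$, $\theta=0$, so that $\|Z_i-G_i\|\le(\|A\|+L)/(a-1)$.
\end{lemma}
\begin{proof}
By mollification we may assume that $\theta''$ is bounded. Apply variation of constants to the stationary Langevin diffusion of this density. This gives $Z=G+\int_0^\infty e^{-\tau M}\big(A+\theta'(Z_i(-\tau))\big)_i\,d\tau$. The matrix $e^{-\tau M}$ has nonnegative entries and row sums at most $e^{-(a-1)\tau}$.
\end{proof}

\section{Construction of a non--semicircular fixed point}

Given a continuous function $\psi$, put
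\[
 U=\tfrac a2x^2-b\psi,\qquad V=U-\psi .
\]
The \emph{edge ensemble} of $\psi$ is the law on $\HH_N^2$ with density proportional to $e^{N\Tr(XY-U(X)-U(Y))}$. The \emph{vertex ensemble} is the law on $\HH_N$ with density proportional to $e^{-N\Tr V(X)}$. The $X$--marginal of the first has density proportional to $\exp N(\cT_N(\Tr\psi)-\Tr U)$. It therefore equals the second if and only if $\cT_N(\Tr\psi)-\Tr\psi$ is constant. For $N=1$ this is the classical fixed--point equation, and we impose the same condition at $N=\infty$.

\begin{definition}\label{def}
A pair $(\psi,\mu)$ is a \emph{free fixed point} if both ensembles of $\psi$ are normalizable and, under each of them, $\mu_X\to\mu$ in probability as $N\to\infty$.
\end{definition}

The quadratic solutions are $(\frac12\lambda_\pm x^2,\sigma_{s_\pm})$, where $s_\pm=\lambda_\pm/(1-\lambda_\pm^2)$. The sign $-$ gives the high--temperature fixed point, and the sign $+$ gives the critical Gaussian one. Define the action
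\[
 \cB(\mu)=\Sigma(\mu)+\tfrac{b+1}2I(\mu,\mu)-\tfrac a2m_2(\mu).
\]
By \eqref{J},
\begin{equation}\label{Bsc}
 \frac d{ds}\cB(\sigma_s)=\frac{b(\ell-\lambda_-)(\ell-\lambda_+)}{2\ell},\qquad\ell=\ell(s).
\end{equation}

\begin{theorem}[A free Wilson--Fisher fixed point]\label{main}
Let $b\geq2$ and $2<d<4$. There is a free fixed point $(\psi,\mu)$ with the following properties.
\begin{enumerate}
\item The function $\psi$ is even, convex, Lipschitz and $C^1$ away from $0$, and $t\mapsto\psi(\sqrt t)$ is concave. The law $\mu$ is even, atomless and compactly supported, and
\[
 m_4(\mu)-2m_2(\mu)^2<0 .
\]
In particular, $\mu$ is not a semicircle law.
\item For every smooth $f$ we have $\frac d{d\eps}\big|_{\eps=0}\cB(\mu^{\eps f})=0$, and $\cB(\sigma_{s_+})<\cB(\mu)<\cB(\sigma_{s_-})$.
\item If $X_N\in\HH_N$ have bounded norms and $\mu_{X_N}\to\mu$, then, with the convention $\psi'(0)=0$,
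\[
 \big\|\nabla\cT_N(\Tr\psi)(X_N)-\psi'(X_N)\big\|_2\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $b=2D-1$, the functional $-\cB$ is the large--$N$ action of the $D$--dimensional Kazakov--Migdal model with potential $\frac a2x^2$, and $\sigma_{s_\pm}$ are the solutions of \cite{Gross}. Part (2) gives a third saddle point whenever $b^{1/4}+b^{3/4}<a<b+1$.
\end{remark}

Recall that $t$ \emph{majorizes} $t'$ if, for every $k$, the $k$ largest coordinates of $t$ have at least as large a sum as those of $t'$, and the total sums agree. A function $F$ is \emph{Schur--concave} if this implies $F(t)\le F(t')$. Symmetric log--concave functions are Schur--concave, and a differentiable Schur--concave function satisfies $(t_i-t_j)(\partial_iF-\partial_jF)\le0$.

\begin{theorem}[A matrix correlation inequality]\label{corr}
Let $w:\R\to[0,\infty)$ be even, bounded and compactly supported, with $t\mapsto w(\sqrt t)$ log--concave. For $t\in(0,\infty)^n$, let $X(t)=\diag(\sqrt t,-\sqrt t)\in\HH_{2n}$. Then
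\[
 Z(t)=\int_{\HH_{2n}}e^{\Tr X(t)Y}\det w(Y)\,dY
\]
is Schur--concave.
\end{theorem}

Theorem \ref{corr} is proved in Section \ref{sec:corr}, independently of this section. From now on $b\ge2$ and $2<d<4$ are fixed, and $C$ denotes constants depending only on them.

We first work with a large cutoff $R$. Let $\cK$ be the set of even, convex, $R$--Lipschitz functions $\psi$ on $[-R,R]$ such that $\psi(0)=0$ and $\psi(\sqrt t)$ is concave. It is convex, and compact in the uniform norm. For $\psi\in\cK$ and $x>0$, the function $\psi'(x)$ is nondecreasing and $\psi'(x)/x$ is nonincreasing, so $\psi'$ is continuous there. Let $\me_\psi$ and $\mv_\psi$ be the maximizers in $P_2(U)$ and $P_1(V)$, and define
\[
 \cF(\psi)=\tfrac{b+1}2P_2(U)-bP_1(V).
\]
Adding a constant to $\psi$ does not change $\cF$. By Section \ref{sec:free}, $\cF$ has the continuous derivative
\begin{equation}\label{dF}
 D\cF(\psi)[f]=b(b+1)\big(\me_\psi(f)-\mv_\psi(f)\big).
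\end{equation}
Testing $P_1(V)$ with $\me_\psi$, and using $(b+1)U-bV=\frac a2x^2$, we get
\begin{equation}\label{FB}
 \cF(\psi)\le\cB(\me_\psi),\qquad\text{with equality if }\me_\psi=\mv_\psi .
\end{equation}

Theorem \ref{main} rests on four propositions. The first says that, away from fixed points, $\cF$ can always be increased without leaving $\cK$.

\begin{proposition}\label{invariance}
For every $\psi\in\cK$ there is $\phi\in\cK$ such that $\me_\psi$ is the equilibrium measure of $U-\phi$. If $\me_\psi\neq\mv_\psi$, then $D\cF(\psi)[\phi-\psi]>0$.
\end{proposition}
\begin{proof}
Let $N=2n$, and let $t$ range over the convex set $R^2\geq t_1>\dots>t_n>0$. Write $\Delta$ for the Vandermonde product, and put
\[
 \Sigma_N(t)=\frac2{N^2}\log|\Delta(\sqrt t,-\sqrt t)|=\frac1{N^2}\Big(4\sum_{i<j}\log(t_i-t_j)+\sum_i\log(4t_i)\Big),
\]
a concave function of $t$. We use a standard fact about Fekete points. If $H$ is continuous on $\cP_R$ and $t^N$ maximizes $\Sigma_N(t)+H(\mu_{X(t)})$ up to $o(1)$, then every limit point of $\mu_{X(t^N)}$ maximizes $\Sigma+H$ over even measures. (For the upper bound, truncate the logarithm. For the lower bound, sample the points independently from a mollified competitor.)

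Let $L_N(X)=N^{-2}\log\int_{\|Y\|\le R}e^{N\Tr(XY-U(Y))}dY$, and let $t^N$ maximize
\begin{equation}\label{fek1}
 \Sigma_N(t)-\tr U(X(t))+L_N(X(t)).
\end{equation}
Up to a normalization, $L_N(X)-\Lambda_U(\mu_X)\to0$ uniformly on $\|X\|\le R$. Hence $\mu_{X(t^N)}\to\me_\psi$.

Put $x_i=\sqrt{t_i^N}$. By symmetry, the mean of $Y$ in the integral $L_N(X(t^N))$ has the form $\diag(g,-g)$, and $\partial L_N/\partial x_i=2g_i/N$. Since $L_N$ is convex and unitarily invariant, the entries of its gradient are ordered as those of $X$ are. Thus $R\geq g_1\geq\dots\geq g_n\geq0$. Theorem \ref{corr}, applied to $w=e^{-NU}\mathbf 1_{[-R,R]}$, gives
\[
 g_1/x_1\le g_2/x_2\le\dots\le g_n/x_n .
\]
Let $\phi_N$ be the even function vanishing at $0$ whose derivative interpolates linearly between $(0,0),(x_n,g_n),\dots,(x_1,g_1)$ and is constant on $[x_1,R]$. These inequalities show that $\phi_N\in\cK$.

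The functions $\tr\phi_N(X(t))$ and $L_N(X(t))$ have the same gradient at $t^N$. So $t^N$, which maximizes \eqref{fek1}, satisfies the first--order condition for a maximum of $\Sigma_N(t)-\tr(U-\phi_N)(X(t))$. This function is concave in $t$, and therefore $t^N$ maximizes it. Pass to a subsequence along which $\phi_N\to\phi\in\cK$. Then $\mu_{X(t^N)}$ tends to the equilibrium measure of $U-\phi$, which proves the first claim.

Now suppose that $\me_\psi\ne\mv_\psi$. Each of these measures is strictly better than the other for its own potential, $U-\phi$ and $U-\psi$ respectively. Adding the two inequalities gives $(\me_\psi-\mv_\psi)(\phi-\psi)>0$.
\end{proof}

\begin{proposition}\label{moments}
Let $\psi,\phi\in\cK$, and let $\mu$ be the equilibrium measure of $Q=U-\phi$. Then
\begin{equation}\label{support}
 \supp\mu\subseteq\big[-2\sqrt{m_2(\mu)},\,2\sqrt{m_2(\mu)}\big].
\end{equation}
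Moreover $m_4(\mu)\le2m_2(\mu)^2$, with equality only if $Q'(x)/x$ is constant $\mu$--almost everywhere.
\end{proposition}
\begin{proof}
Let $k\geq1$, $c=m_{2k+2}/m_2$ and $f(x)=x(c-x^{2k})$. Then $f\le0$ at the right end of $\supp\mu$, so $\mu^{\eps f}\in\cP_R$ for small $\eps>0$. By maximality and \eqref{dSigma},
\[
 c-\sum_{i+j=k}m_{2i}m_{2j}=\iint\partial f\,d\mu\,d\mu\le\int\frac{Q'(x)}x\,(c-x^{2k})\,x^2d\mu\le0 .
\]
The last inequality holds because $Q'(x)/x$ is nondecreasing in $|x|$, while $c-x^{2k}$ is strictly decreasing in $|x|$ and has mean zero for $x^2d\mu$. It is strict unless $Q'(x)/x$ is constant almost everywhere. The case $k=1$ is the second claim. By induction, $m_{2k}/m_2^k$ is at most the $k$--th Catalan number, which gives \eqref{support}.
\end{proof}

The next proposition supplies the barrier around the high--temperature solution.

\begin{proposition}\label{barrier}
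There is $\eta_0>0$ such that $\cB(\mu)<\cB(\sigma_{s_-})$ for every even $\mu$ that satisfies \eqref{support} and $0<W_2(\mu,\sigma_{s_-})\le\eta_0$.
\end{proposition}
\begin{proof}
Write $s=s_-$ and $\lambda=\lambda_-$. Suppose that $\mu_n\to\sigma_s$ is a sequence of counterexamples, and let $s_n=m_2(\mu_n)$. By \eqref{Bsc}, $\sigma_s$ is a strict local maximum of $\cB$ among semicircle laws. So for large $n$ we have $\mu_n\neq\sigma_{s_n}$ and $\cB(\mu_n)\geq\cB(\sigma_{s_n})$.

\emph{The entropy.} Write $\mu_n$ as the image of $\sigma$ under an odd nondecreasing map $\sqrt{s_n}\,(x+\delta_n(x))$. By \eqref{support}, $x+\delta_n$ takes values in $[-2,2]$, and monotonicity then gives $\sup|\delta_n|\to0$. Norms of functions below are in $L^2(\sigma)$. Equality of variances gives $2\langle x,\delta_n\rangle=-\|\delta_n\|^2$, and the Hilbert transform of $\sigma$ gives $\iint\partial\delta_n\,d\sigma d\sigma=\langle x,\delta_n\rangle$. As in \cite{LP}, it follows that
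\begin{equation}\label{hn}
 h_n:=\Sigma(\sigma_{s_n})-\Sigma(\mu_n)=\tfrac12\|\delta_n\|^2+\iint\omega(\partial\delta_n)\,d\sigma d\sigma>0,\qquad\omega(r)=r-\log(1+r).
\end{equation}
We claim that the bounded sequence $f_n=\delta_n/\sqrt{h_n}$ is precompact in $L^2(\sigma)$. Cut $[-2,2]$ into intervals $A$ of a common length $\eps$, so that $\sigma(A)\geq\eps^{3/2}/C$. Let $\bar\delta_n$ be obtained by averaging $\delta_n$ over each of them. Note that $\omega(r)\geq\frac14\min(r^2,1)$. Once $2\sup|\delta_n|\le\eps$, we therefore have $(\delta_n(x)-\delta_n(y))^2\le4\eps^2\omega(\partial\delta_n(x,y))$ for $x,y\in A$, and
\[
 \|\delta_n-\bar\delta_n\|^2=\sum_A\frac1{2\sigma(A)}\iint_{A^2}(\delta_n(x)-\delta_n(y))^2d\sigma d\sigma\le C\sqrt\eps\,h_n .
\]
This proves the claim. Passing to a subsequence, let $f_n\to f$ in $L^2(\sigma)$ and almost everywhere.

The limit $f$ is odd, and $\langle x,f\rangle=-\frac12\lim\|\delta_n\|\|f_n\|=0$. So its expansion involves only the $e_k$ with $k\geq3$. Since $\partial\delta_n\to0$ off the diagonal, Fatou's lemma in \eqref{hn} gives $\|f\|^2+\iint(\partial f)^2d\sigma d\sigma\le2$. The double integral is the Dirichlet form of the free number operator, and is at least $\sum_kk\langle f,e_k\rangle^2$. Hence
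\begin{equation}\label{fbound}
 \|f\|^2\le\tfrac12,\qquad\sum_k\lambda^k\langle f,e_k\rangle^2\le\lambda^3\|f\|^2 .
\end{equation}

\emph{The spherical integral.} Let $D=\delta_n(S)$. Then $I(\mu_n,\mu_n)$ is the limit of $N^{-2}\log\int e^{N^2s_n\Theta}du$, where
\[
 \Theta=\tr(S+D)(S'+D')=\tfrac12\tr(S+2D)S'+\tfrac12\tr S(S'+2D')+\tr DD'.
\]
Fix $\eps\in(0,1)$ and a bounded Lipschitz $p$ with $\|p-f\|<\eps$, and let $E_N$ be the set in Lemma \ref{gauss}(2). We let $N\to\infty$ first and then $n\to\infty$. Since $s_n\Theta-s\tr SS'\to0$ uniformly as $n\to\infty$, the exponential rate of the integral over $E_N$ is less than $J(s_n)$ for large $n$.

Outside $E_N$ we have $\tr DD'\le h_n(\lambda^3\|f\|^2+C\eps)$, by \eqref{fbound}. By the Cauchy--Schwarz inequality, the other two terms of $\Theta$ contribute a rate of at most $I(\nu_n,\sigma_{s_n})$, where $\nu_n$ is the image of $\sigma$ under $\sqrt{s_n}(x+2\delta_n)$. We have $m_2(\nu_n)=s_n(1+2\|\delta_n\|^2)$, so Lemma \ref{gauss}(1) and \eqref{J} give
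\[
 I(\nu_n,\sigma_{s_n})\le J\big(s_n\sqrt{1+2\|\delta_n\|^2}\big)=J(s_n)+h_n\big(s\lambda\|f\|^2+o(1)\big).
\]
Thus $I(\mu_n,\mu_n)\le J(s_n)+h_n\big(s(\lambda+\lambda^3)\|f\|^2+C\eps\big)$ for large $n$. Letting $\eps\to0$,
\[
 \limsup_n\frac{\cB(\mu_n)-\cB(\sigma_{s_n})}{h_n}\le-1+\frac{(b+1)\lambda^2}4\cdot\frac{1+\lambda^2}{1-\lambda^2}.
\]
As $b\geq2$ and $\lambda^2<b^{-3/2}$, we have $(b+1)\lambda^2<1.1$ and $(1+\lambda^2)/(1-\lambda^2)<2.1$. The right side is therefore negative, which contradicts $\cB(\mu_n)\geq\cB(\sigma_{s_n})$.
\end{proof}

The last proposition shows how to get around the critical Gaussian solution. Write $\psi_c=cx^2/2$.

\begin{proposition}\label{path}
There is $c_1\in(\lambda_+,1)$ such that the following holds for all large $R$. We have $\cF(\psi_{c_1})>\cF(\psi_{\lambda_-})=\cB(\sigma_{s_-})$, and $\psi_{\lambda_-}$ can be joined to $\psi_{c_1}$ by a path in $\cK$ on which $\cF>\cB(\sigma_{s_+})$.
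\end{proposition}
\begin{proof}
Let $c_*=(a-1)/b$, so that $\lambda_+<c_*<1$, and put $\kappa=a-bc$. For $c<c_*$, the edge and vertex laws of $\psi_c$ without cutoff are semicircular, with variances $\kappa/(\kappa^2-1)$ and $1/(\kappa-c)$. On any compact subinterval of $[0,c_*)$, for $R$ large, \eqref{dF} therefore gives
\[
 \frac d{dc}\cF(\psi_c)=\frac{b^2(b+1)}2\,\frac{(c-\lambda_-)(c-\lambda_+)}{(\kappa^2-1)(\kappa-c)} .
\]
The right side is not integrable at $c_*$. So we can fix $c_1\in(\lambda_+,c_*)$, independently of $R$, with $\cF(\psi_{c_1})>\cF(\psi_{\lambda_-})$. By \eqref{FB}, $\cF(\psi_{\lambda_\pm})=\cB(\sigma_{s_\pm})$. On $[\lambda_-,c_1]$, the function $\cF(\psi_c)$ attains its minimum only at $\lambda_+$.

It remains to avoid this point. Let $T_k$ be the Chebyshev polynomials for the variance $s_+$. Write the Gaussian ensembles in terms of independent GUE matrices. Our cutoff then lies between two cutoffs of the kind allowed in Theorem \ref{planar}. By that theorem and \eqref{cov}, the coefficient of $\alpha_k^2$ in the expansion of $\cF(\psi_{\lambda_+}+\alpha_2T_2+\alpha_4T_4)$ is $\frac k8\big[(b+1)b^2(1+\lambda_+^k)-b(b+1)^2\big]$. The linear terms vanish by \eqref{dF}. Thus
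\begin{equation}\label{hess}
 \cF(\psi_{\lambda_+}+\alpha_2T_2+\alpha_4T_4)=\cF(\psi_{\lambda_+})+\frac{b(b+1)}8\sum_{k=2,4}k\,(b\lambda_+^k-1)\,\alpha_k^2+O(|\alpha|^3).
\end{equation}
Here $b\lambda_+^2=b^{2/d}>1$, and $b\lambda_+^4=b^{4/d-1}>1$ because $d<4$. For small $\alpha$ with $\alpha_4\le0$, the perturbed function lies in $\cK$ up to an additive constant. The line $\alpha_4=0$ consists of the $\psi_c$. So we can replace a short segment around $\lambda_+$ by a small half--circle in $\{\alpha_4\le0\}$, on which $\cF>\cF(\psi_{\lambda_+})$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\
\smallskip

\emph{Step 1: the mountain pass.} Let $\gamma$ be the supremum, over paths in $\cK$ from $\psi_{\lambda_-}$ to $\psi_{c_1}$, of the minimum of $\cF$ along the path. By Propositions \ref{invariance} and \ref{moments}, every $\me_\psi$ satisfies \eqref{support}. The two endpoints have different edge laws. So for a small $\eta\le\eta_0$, every path meets the compact set $\{\psi\in\cK:W_2(\me_\psi,\sigma_{s_-})=\eta\}$. On this set $\cF<\cB(\sigma_{s_-})$, by \eqref{FB} and Proposition \ref{barrier}. Together with Proposition \ref{path}, this gives
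\begin{equation}\label{level}
 \cB(\sigma_{s_+})<\gamma<\cB(\sigma_{s_-}).
\end{equation}

Suppose that $\me_\psi\ne\mv_\psi$ everywhere on the compact set $\{\cF=\gamma\}$, which contains neither endpoint. Proposition \ref{invariance} and a partition of unity then give a continuous map $\Xi:\cK\to\cK$ that fixes the endpoints and satisfies $D\cF(\psi)[\Xi\psi-\psi]>0$ on $\{\cF=\gamma\}$. By compactness, this derivative is at least some $2\beta>0$ on a band $\{|\cF-\gamma|\le\eps\}$. For small $\tau>0$, the map $\psi\mapsto\psi+\tau(\Xi\psi-\psi)$ preserves $\cK$, raises $\cF$ by at least $\beta\tau$ on the band, and changes $\cF$ by less than $\eps$ everywhere. Applied to a path on which $\cF>\gamma-\min(\eps,\beta\tau)$, it produces a path on which $\cF>\gamma$. This is impossible. Hence there is $\psi\in\cK$ with
\[
 \me_\psi=\mv_\psi=:\mu,\qquad\cB(\mu)=\cF(\psi)=\gamma .
\]

\emph{Step 2: removing the cutoff.} The potential $V$ is $CR$--Lipschitz. Compare $\mu$ with the law of $(1-R^{-2})x+\zeta/R$, where $x\sim\mu$ and $\zeta$ is an independent uniform variable on $[-1,1]$. This moves points by at most $2/R$, and by concavity the new law has entropy at least $-\log R-C$. So $\Sigma(\mu)\geq-\log R-C$. Apply \eqref{Ilower} with $\eta$ such that $(b+1)(1-2\eta^2)>a$. We obtain
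\[
 \cB(\sigma_{s_-})>\cB(\mu)\geq m_2(\mu)/C-\log R-C .
\]
By \eqref{support}, $r:=\max\supp\mu\le C\sqrt{\log R}$. In particular $r<R$ for large $R$, and $\mu$ can be perturbed in both directions. This gives
\begin{equation}\label{SD}
 \iint\partial f\,d\mu\,d\mu=\mu(fV')\qquad\text{for all smooth }f.
\end{equation}
Taking $f=x$, we find $(b+1)\mu(x\psi')=am_2(\mu)-1$. As $\psi'(x)/x$ is nonincreasing and $a<b+1$, it follows that $\psi'(r)\le r$.

Replace $\psi$ outside $[-r,r]$ by its tangent lines at $\pm r$. The new $\psi$ is defined on $\R$, is $r$--Lipschitz, and has the properties listed in (1). On $[-R,R]$ the potentials $U$ and $V$ have only increased, and they are unchanged on $\supp\mu$. So both maximizers are still $\mu$. By Lemma \ref{norm}, in the edge and vertex ensembles \emph{without} cutoff all norms are at most $C(1+r)$ with probability tending to one. We fix $R$ so large that this bound is less than $R$. The cutoff then conditions on an event of probability tending to one, and so $(\psi,\mu)$ is a free fixed point. It also follows that $\mu$ remains the maximizer in $P_1(V)$ and $P_2(U)$ for every larger cutoff.

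\emph{Step 3: proof of (1) and (2).} Let $f$ be smooth and $\mu_\eps=\mu^{\eps f}$. By \eqref{SD} and $U-V=\psi$,
\begin{equation}\label{first}
 \frac d{d\eps}\Big|_{\eps=0}\big[\Sigma(\mu_\eps)-\mu_\eps(U)\big]=-\mu(f\psi').
\end{equation}
Since $(\mu,\mu)$ is the maximizer in $P_2(U)$, we get $I(\mu_\eps,\mu_\eps)\le I(\mu,\mu)+2\eps\mu(f\psi')+o(\eps)$ for both signs of $\eps$. The Cauchy--Schwarz inequality in the spherical integral gives $I(\mu_\eps,\mu_\eps)+I(\mu_{-\eps},\mu_{-\eps})\geq2I(\mu,\mu)-O(\eps^2)$. Hence $I(\mu_\eps,\mu_\eps)$ has derivative $2\mu(f\psi')$ at $0$, and
\[
 \frac d{d\eps}\Big|_{\eps=0}\cB(\mu_\eps)=\int f\,\big(V'+(b+1)\psi'-ax\big)\,d\mu=0 .
\]
With \eqref{level}, this proves (2). If $\mu$ were semicircular, then \eqref{Bsc} would force $\mu=\sigma_{s_\pm}$, which \eqref{level} excludes. If $m_4=2m_2^2$, then $V'(x)/x$ would be constant $\mu$--almost everywhere by Proposition \ref{moments}, and \eqref{SD} would be the recursion for the moments of a semicircle law. So $m_4<2m_2^2$, which completes (1).

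\emph{Step 4: proof of (3).} The gradient in (3) is the mean of $Y$ under the density proportional to $e^{N\Tr(X_NY-U(Y))}$. By Lemma \ref{norm} it is bounded in norm. As $\cT_N(\Tr\psi)$ is convex and unitarily invariant, the gradient equals $g_N(X_N)$ for uniformly bounded nondecreasing functions $g_N$.

Let $f$ be smooth, and take a cutoff large enough for Lemma \ref{norm} to make it irrelevant. Up to additive constants, the convex functions $\eps\mapsto N^{-1}\cT_N(\Tr\psi)(X_N+\eps f(X_N))$ converge to $\Lambda_U(\mu_\eps)$ for small $\eps$. By maximality and \eqref{first}, $\Lambda_U(\mu_\eps)\le\Lambda_U(\mu)+\eps\mu(f\psi')+o(\eps)$. The convex limit is therefore differentiable at $0$, and the derivatives converge:
\[
 \tr f(X_N)g_N(X_N)\longrightarrow\mu(f\psi').
\]
By Helly's theorem, every subsequence of $(g_N)$ has a further subsequence converging pointwise to a monotone function $g$. As $\mu$ has no atoms, the last display shows that $g=\psi'$ $\mu$--almost everywhere. For the same reason $\|g_N(X_N)-\psi'(X_N)\|_2^2\to\mu((g-\psi')^2)=0$ along that subsequence. This proves (3). \qed

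\section{Majorization and non--colliding diffusions}\label{sec:corr}

We now prove Theorem \ref{corr}. The matrix integral factors into two expectations over non--colliding squared Bessel processes, and we show that these processes preserve Schur--concavity.

\subsection{Squared Bessel kernels}
The squared Bessel process of dimension $q$ has generator $2t\partial_t^2+q\partial_t$. For $q=1$ and $q=3$, its transition densities at time one are
\[
 k_1(t,s)=\frac{e^{-(t+s)/2}}{\sqrt{2\pi s}}\cosh\sqrt{ts},\qquad
 k_3(t,s)=\frac{e^{-(t+s)/2}}{\sqrt{2\pi t}}\sinh\sqrt{ts}.
\]
On the chamber $\mathcal W=\{t_1>\dots>t_n>0\}$, let
\[
 K_q(t,ds)=\frac{\Delta(s)}{\Delta(t)}\det\big(k_q(t_i,s_j)\big)\,ds .
\]
This is the transition kernel of $n$ such processes conditioned not to collide \cite{KO}. It is nonnegative by the Karlin--McGregor formula. Put
\[
 \mathcal A=\sum_i\big(2t_i\partial_i^2+q\partial_i\big),\qquad
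 \mathcal D=\sum_{i\neq j}\frac{4t_i}{t_i-t_j}\,\partial_i .
\]
We have $\mathcal A\Delta=0$, since $\mathcal A\Delta$ is antisymmetric and of lower degree than $\Delta$. So for symmetric polynomials $p$,
\begin{equation}\label{semigroup}
 K_qp=\Delta^{-1}e^{\mathcal A}(\Delta p)=e^{\mathcal A+\mathcal D}p .
\end{equation}
We will use the following two cases of the preservation theorem in \cite{PS}.

\begin{theorem}[Proschan--Sethuraman]\label{PS}
Let $\xi_1,\dots,\xi_n$ be independent Poisson variables with means $\theta_i$, or independent gamma variables with shapes $\theta_i$ and a common scale. If $F$ is bounded, measurable and Schur--concave, then $\theta\mapsto\E F(\xi)$ is Schur--concave.
\end{theorem}

\begin{proposition}\label{kernel}
Let $q\in\{1,3\}$, and let $F$ be a bounded, almost everywhere continuous, Schur--concave Borel function on $[0,\infty)^n$. Then $K_qF$ is Schur--concave on $\mathcal W$.
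\end{proposition}
\begin{proof}
We treat $\mathcal A$ and $\mathcal D$ separately. The operator $\mathcal A$ generates independent squared Bessel processes. At time $\tau$, the $i$--th one is $2\tau$ times a gamma variable of shape $q/2+\xi_i$, where $\xi_i$ is Poisson with mean $t_i/(2\tau)$. Two applications of Theorem \ref{PS} show that $e^{\tau\mathcal A}$ preserves Schur--concavity.

The operator $\mathcal D$ generates the flow $\dot t_i=\sum_{j\ne i}4t_i/(t_i-t_j)$. Along it, $\prod_it_i$ is constant, $\sum_it_i$ grows at the rate $2n(n-1)$, and
\[
 \frac d{d\tau}\log\Delta(t)=4\sum_it_i\Big(\sum_{j\ne i}\frac1{t_i-t_j}\Big)^2\geq0 .
\]
So the flow stays in $\mathcal W$ for all positive times. The partial sums $y_k=t_1+\dots+t_k$ satisfy
\[
 \dot y_k=2k(k-1)+\sum_{i\le k<j}\frac{4t_i}{t_i-t_j}.
\]
For $l<n$ we have $\partial/\partial y_l=\partial_l-\partial_{l+1}$. If $l\neq k$, then $l$ and $l+1$ are both at most $k$ or both greater than $k$. The function $x/(x-z)$ is convex in each variable on $x>z>0$, and so $\partial\dot y_k/\partial y_l\geq0$. Now take two solutions with the same $y_n$. As $\mathcal W$ is convex, their difference in $(y_1,\dots,y_{n-1})$ solves a linear system with nonnegative off--diagonal coefficients. If it starts nonnegative, it stays so. Thus the flow preserves majorization.

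Both $\mathcal A$ and $\mathcal D$ preserve the finite--dimensional space of symmetric polynomials of degree at most $m$, for every $m$. In particular, the elementary symmetric functions at time $\tau$ are polynomials in the initial point. The flow therefore extends continuously to the closure of $\mathcal W$, where it still preserves majorization. Hence $e^{\tau\mathcal D}$ preserves Schur--concavity, and so do the Markov kernels $(e^{\mathcal A/k}e^{\mathcal D/k})^k$ on unordered configurations.

By the Lie product formula and \eqref{semigroup}, these kernels converge to $K_q$ on symmetric polynomials as $k\to\infty$. The measure $K_q(t,\cdot)$ has exponential moments, so the method of moments, applied after symmetrization, gives weak convergence. It also has a density, so the integrals of $F$ converge. Schur--concavity passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{corr}}
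By symmetry and continuity we may take $t\in\mathcal W$. Let $x=\sqrt t$ and $z=(x,-x)$. Below, $\propto$ hides factors independent of $t$. The Harish-Chandra--Itzykson--Zuber formula and Andr\'eief's identity give
\[
 Z(t)\propto\frac1{\Delta(z)}\det\Big(\int y^{j-1}e^{z_iy}w(y)\,dy\Big)_{i,j\le2n},\qquad\Delta(z)\propto\Delta(t)^2\prod_ix_i .
\]
Replace the rows belonging to $x_i$ and $-x_i$ by their sum and difference. Since $w$ is even, the determinant splits into two blocks:
\[
 Z(t)\propto\frac{\det\big(\int y^{2j-2}\cosh(x_iy)\,w(y)\,dy\big)_{i,j\le n}}{\Delta(t)}\cdot
 \frac{\det\big(\int y^{2j-1}x_i^{-1}\sinh(x_iy)\,w(y)\,dy\big)_{i,j\le n}}{\Delta(t)} .
\]
Substituting $s=y^2$ and using Andr\'eief's identity again, we obtain, for some $c_n>0$,
\[
 Z(t)=c_n\,e^{t_1+\dots+t_n}\,(K_1F)(t)\,(K_3F)(t),\qquad F(s)=\prod_je^{s_j/2}\,w(\sqrt{s_j}).
\]
The function $F$ is bounded, symmetric and log--concave, so Proposition \ref{kernel} applies to it. Hence $Z$ is a product of nonnegative Schur--concave functions. \qed

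\section{Extension to all scales}

The function $\cT_N(\Tr\psi)$ is in general not a single trace, and Theorem \ref{main}(3) compares it with $\Tr\psi$ only to first order, at the law $\mu$. We now show that this is enough to solve the large--$N$ equations of the whole hierarchy.

Iterating \eqref{RG} attaches a matrix to every block, and couples it to its parent block and its $b$ sub--blocks. With infinitely many scales, the blocks form the $(b+1)$--regular tree $\mathbb T$, and the formal action is
\[
 \frac a2\sum_v\Tr X_v^2-\sum_{\{v,v'\}\text{ edge}}\Tr X_vX_{v'} .
\]
Let $(\psi,\mu)$ be as in Theorem \ref{main}. Its edge ensemble is symmetric in $X$ and $Y$. It is therefore the law on each edge of a $\mathbb T$--indexed Markov chain $(X_v)$ with values in $\HH_N$, and this chain is invariant under all automorphisms of $\mathbb T$, including those that shift the scales. Write $\partial_v$ for the free difference quotient in the variable $X_v$.

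\begin{corollary}\label{tree}
Let $b\geq2$ and $2<d<4$. As $N\to\infty$, each $\mu_{X_v}$ converges in probability to the non--semicircular law $\mu$. Moreover, for every vertex $v$ and every non--commutative polynomial $P$ in the matrices of the chain,
\[
 \Theta_N:=\tr\Big[\Big(aX_v-\sum_{v'\sim v}X_{v'}\Big)P\Big]-(\tr\otimes\tr)(\partial_vP)\longrightarrow0\quad\text{in }L^2 .
\]
\end{corollary}
\begin{proof}
The first claim is Definition \ref{def}. Let $p(X,Y)$ be the density of the edge ensemble and $p(X)$ its marginal. Given the other matrices, $X_v$ has density proportional to $p(X_v)^{-b}\prod_{v'\sim v}p(X_v,X_{v'})$. The gradient of $-N^{-1}\log$ of this density is
\[
 aX_v-\sum_{v'\sim v}X_{v'}+bH_N,\qquad H_N=\nabla\cT_N(\Tr\psi)(X_v)-\psi'(X_v).
\]
By Lemma \ref{norm}, $\|H_N\|\le C(1+\|X_v\|)$, and all moments of $\|X_v\|$ are bounded uniformly in $N$. By Theorem \ref{main}(3), $\|H_N\|_2\to0$ in probability, and hence in every $L^k$. Integrate by parts in $X_v$ against the matrix $\overline{\Theta}_NP$. Since $\overline\Theta_N$ is a polynomial in normalized traces, the terms in which it is differentiated are $O(N^{-2})$. We get
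\[
 \E|\Theta_N|^2=-b\,\E\big[\overline\Theta_N\tr(H_NP)\big]+O(N^{-2})\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Further questions}
By \eqref{hess}, $d=4$ is exactly the dimension at which the quartic mode changes stability, just as in the classical model. We have not proved that solutions with the properties in Theorem \ref{main}(1) cease to exist for $d\geq4$, nor that $\mu$ is unique for $d<4$.

We have also not shown that $\Tr\psi$ is close to an exact fixed point of $\cT_N$, or that it attracts the iterates of $\cT_N$ from a critical initial condition. Both questions involve multi--trace couplings, which Definition \ref{def} does not see. The one--loop analysis of related matrix theories \cite{PW} suggests that the answers may be negative near $d=4$, so it would be interesting to know how they depend on $d$.

\begin{thebibliography}{99}
\bibitem{AR} A.~Ambrosetti and P.~H. Rabinowitz, Dual variational methods in critical point theory and applications, \emph{J. Funct. Anal.} 14 (1973).
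\bibitem{Ansh} M.~Anshelevich, The linearization of the central limit operator in free probability theory, \emph{Probab. Theory Related Fields} 115 (1999).
\bibitem{BG} G.~Ben Arous and A.~Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, \emph{Probab. Theory Related Fields} 108 (1997).
\bibitem{BS} P.~M. Bleher and Ya.~G. Sinai, Critical indices for Dyson's asymptotically-hierarchical models, \emph{Comm. Math. Phys.} 45 (1975).
\bibitem{Boulatov} D.~V. Boulatov, Infinite-tension strings at $d>1$, \emph{Modern Phys. Lett. A} 8 (1993).
\bibitem{BFS} D.~Brydges, J.~Fr\"ohlich and T.~Spencer, The random walk representation of classical spin systems and correlation inequalities, \emph{Comm. Math. Phys.} 83 (1982).
\bibitem{Cab} T.~Cabanal-Duvillard, Fluctuations de la loi empirique de grandes matrices al\'eatoires, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001).
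\bibitem{CE} P.~Collet and J.-P. Eckmann, \emph{A Renormalization Group Analysis of the Hierarchical Model in Statistical Mechanics}, Lecture Notes in Physics 74, Springer, 1978.
\bibitem{Dyson} F.~J. Dyson, Existence of a phase-transition in a one-dimensional Ising ferromagnet, \emph{Comm. Math. Phys.} 12 (1969).
\bibitem{FelderPlanar} G.~Felder, Construction of a non-trivial planar field theory with ultraviolet stable fixed point, \emph{Comm. Math. Phys.} 102 (1985).
\bibitem{FelderLPA} G.~Felder, Renormalization group in the local potential approximation, \emph{Comm. Math. Phys.} 111 (1987).
\bibitem{Ferretti} G.~Ferretti, On the large-$N$ limit of 3D and 4D Hermitian matrix models, \emph{Nuclear Phys. B} 450 (1995).
\bibitem{GK} K.~Gaw\c{e}dzki and A.~Kupiainen, Non-Gaussian fixed points of the block spin transformation. Hierarchical model approximation, \emph{Comm. Math. Phys.} 89 (1983).
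\bibitem{Gross} D.~J. Gross, Some remarks about induced QCD, \emph{Phys. Lett. B} 293 (1992).
\bibitem{Gui} A.~Guionnet, First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models, \emph{Comm. Math. Phys.} 244 (2004).
\bibitem{GMS} A.~Guionnet and \'E.~Maurel-Segala, Combinatorial aspects of matrix models, \emph{ALEA} 1 (2006).
\bibitem{GZ} A.~Guionnet and O.~Zeitouni, Large deviations asymptotics for spherical integrals, \emph{J. Funct. Anal.} 188 (2002); addendum, 216 (2004).
\bibitem{Hamdan} J.~Hamdan, A fixed-point approach to non-commutative central limit theorems, arXiv:2305.06960.
\bibitem{KM} V.~A. Kazakov and A.~A. Migdal, Induced gauge theory at large $N$, \emph{Nuclear Phys. B} 397 (1993).
\bibitem{KW} H.~Koch and P.~Wittwer, A nontrivial renormalization group fixed point for the Dyson--Baker hierarchical model, \emph{Comm. Math. Phys.} 164 (1994).
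\bibitem{KO} W.~K\"onig and N.~O'Connell, Eigenvalues of the Laguerre process as non-colliding squared Bessel processes, \emph{Electron. Comm. Probab.} 6 (2001).
\bibitem{LP} M.~Ledoux and I.~Popescu, Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities, \emph{J. Funct. Anal.} 257 (2009).
\bibitem{MS} M.~Maejima and N.~Sakuma, The Berry--Esseen estimate in the free central limit theorem, arXiv:2608.05866.
\bibitem{Mat} A.~Matytsin, On the large-$N$ limit of the Itzykson--Zuber integral, \emph{Nuclear Phys. B} 411 (1994).
\bibitem{Nishigaki} S.~Nishigaki, Wilsonian approximated renormalization group for matrix and vector models in $2<d<4$, \emph{Phys. Lett. B} 376 (1996).
\bibitem{OW} R.~O'Donnell and J.~Wright, Efficient quantum tomography, \emph{Proc. 48th ACM STOC} (2016).
\bibitem{PW} R.~D. Pisarski and F.~Wilczek, Remarks on the chiral phase transition in chromodynamics, \emph{Phys. Rev. D} 29 (1984).
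\bibitem{PS} F.~Proschan and J.~Sethuraman, Schur functions in statistics I. The preservation theorem, \emph{Ann. Statist.} 5 (1977).
\bibitem{Toland} J.~F. Toland, Duality in nonconvex optimization, \emph{J. Math. Anal. Appl.} 66 (1978).
\bibitem{Voic} D.~Voiculescu, Limit laws for random matrices and free products, \emph{Invent. Math.} 104 (1991).
\end{thebibliography}

\end{document}
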